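# BI-LEVEL STOCHASTIC APPROXIMATION: A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wollega, Ghosh, and Squillante (2016) state that their bi-level stochastic approximation converges almost surely to the critical set of the profit function, however slowly the inner sample size grows. As printed, the statement is false. We give a short, elementary proof of a corrected version, for a bounded first-stage feasible set and continuously differentiable revenues. Almost every bounded run approaches the critical set in a time-averaged sense. It converges to that set if the critical values contain no interval. The step-size and sample-size conditions are unchanged, and the original continuity condition on the recourse gradient is weakened to existence of that gradient. Counterexamples in the general two-stage formulation show that boundedness of the run, continuity of the marginal revenues, and the condition on critical values cannot be dropped. The last example uses an unfavorable choice among optimal dual solutions.

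## 1 INTRODUCTION

We consider a hydroelectric power authority that chooses how much energy to trade with its neighbors. Its profit is a possibly non-convex revenue minus the optimal cost of a two-stage stochastic linear program. Wollega, Ghosh, and Squillante (2016), henceforth WGS, seek critical points of the profit by stochastic approximation (SA). Each step estimates the cost gradient from the dual solutions of a sample-average approximation (SAA).

Theorem 1 of WGS asserts almost sure (a.s.) convergence to the critical set under three conditions: the usual step sizes, sample sizes tending to infinity, and a recourse gradient that is continuous in the first-stage decision. Their proof sketch combines a derivative–expectation interchange, a convergence rate for SAA solutions, a variance bound, Doob's inequality, and a differential-equation theorem of Kushner and Clark (1978). The three conditions do not imply the conclusion, so the printed statement cannot be proved at full strength. We prove it under additional conditions and show that these cannot be omitted.

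The ideas in our convergence proof are classical. Stability of subgradients under limits of convex functions is treated by Rockafellar (1970, Theorem 24.5). The condition on critical values appears in the dynamical approach of Benaïm (1999, Proposition 6.4) and in the direct Lyapunov analysis of Andrieu, Moulines, and Priouret (2005, Theorem 2.3), which is the closest precedent for our Lemma 4.2. Level-crossing arguments of this kind go back to Nurminskii (1972), and absorbing the tail of the noise series into the iterates is a standard device. Time-averaged conclusions without the condition are given by Bolte, Pauwels, and Ríos-Zertuche (2020) and by Bianchi and Ríos-Zertuche (2021). We invoke none of these results.

Whitney (1935) found a function that is not constant on an arc of critical points, and Hurley (1995) studied the consequences for gradient flows. Ríos-Zertuche (2020) closed such an arc into a loop to obtain non-critical limit points for a nonsmooth subgradient method. Our last counterexample uses the same picture. The work lies in realizing it with separable revenues, linear recourse, and the SAA estimator.

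This paper contributes the following.

- **A complete proof of the corrected theorem from two short lemmas.** Its only probabilistic tools are the law of large numbers and the convergence of $L^2$-bounded martingales. It needs no interchange, no rate or uniqueness for SAA solutions, and no differential equation.
- **Three counterexamples to the printed theorem**, one for each condition added to it.

Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the whole convergence proof. Section 5, which that proof does not use, gives the counterexamples.

## 2 PROBLEM FORMULATION

The profit from an export plan $e\in\mathbb R^K$ is
$$p(e)=\sum_{k=1}^K r_k(e_k)-c(e).\tag{OUTER}$$
The cost is
$$c(e)=\min_{x\in X}\ f\cdot x+h(x,e),\qquad h(x,e)=\mathbb E\,H(x,e,\omega),\tag{INNER-I}$$
where
$$H(x,e,\omega)=\min_y\{q\cdot y:\ T_1x+U_1y=d_\omega+e,\ \ y\le g_\omega,\ \ T_2x+U_2y\le0\}.\tag{INNER-II}$$
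Only $d_\omega$ and $g_\omega$ are random. We take the polyhedron $X$ of nonnegative dispatch decisions to be nonempty and bounded, reflecting the finite capacities of dams and lines. Like the convergence analysis of WGS, ours concerns this matrix formulation.

We assume throughout:

**(D)** For every $x\in X$, the function $h(x,\cdot)$ is finite and differentiable on a fixed open convex set $O\subseteq\mathbb R^K$.

WGS assume that $\nabla_e h(x,e)$ exists and is continuous in $x$, which gives (D) with $O=\mathbb R^K$. Allowing a smaller $O$ accommodates limits on exports.

By linear programming duality, $H(\cdot,\cdot,\omega)$, where finite, is a maximum of finitely many affine functions whose slopes do not depend on $\omega$. Its domain is closed, so (D), applied on a countable dense set, makes it a.s. finite on all of $X\times O$. It is therefore convex and $L$-Lipschitz there, for a deterministic $L$, and so is $h$. The optimal dual vectors $\pi$ of the equality constraint are the subgradients of $H(x,\cdot,\omega)$ at $e$. In particular $|\pi|\le L$, where $|\cdot|$ is the Euclidean norm.

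## 3 BI-LEVEL STOCHASTIC APPROXIMATION

Given $e\in O$, draw independent scenarios $\omega_1,\dots,\omega_n$ and put $h_n=\frac1n\sum_iH(\cdot,\cdot,\omega_i)$. Choose a minimizer $x_n$ of $f\cdot x+h_n(x,e)$ over $X$, and an optimal dual vector $\pi_i$ at each $(x_n,e,\omega_i)$. Any measurable choices are allowed. The gradient estimators are
$$\widehat D_h=\frac1n\sum_{i=1}^n\pi_i,\qquad \widehat D_p=\big(r_k'(e_k)\big)_{k\le K}-\widehat D_h .$$
Thus $\widehat D_h$ is a subgradient of $h_n(x_n,\cdot)$ at $e$, and $|\widehat D_h|\le L$.

Fix deterministic step sizes $\varepsilon_t>0$ and sample sizes $n_t$. At step $t$, compute $\widehat D_p^{(t)}$ at $e^{(t)}$ from $n_t$ fresh scenarios and set
$$e^{(t+1)}=e^{(t)}-\varepsilon_t\widehat D_p^{(t)}.\tag{1}$$
The iteration is frozen if it leaves $O$. Its target is $\mathcal E^*=\{e\in O:\nabla p(e)=0\}$.

We keep the minus sign printed by WGS, although maximization calls for a plus sign. Both theorems below hold for either sign.

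## 4 CONVERGENCE ANALYSIS

### 4.1 Estimating the Gradient of $c$

Convexity and compactness show that the mean error of the estimator vanishes uniformly.

**Lemma 4.1.** *The cost $c$ is continuously differentiable on $O$. For each compact $B\subset O$ there are constants $\beta_n\to0$ such that*
$$\mathbb E\,|\widehat D_h-\nabla c(e)|\le\beta_n$$
*for every $e\in B$ and every choice of minimizers and dual vectors.*

*Proof.* As a partial minimum of a convex function, $c$ is convex. Let $x$ be optimal at $e$. Then $c\le f\cdot x+h(x,\cdot)$, with equality at $e$. Every subgradient of $c$ at $e$ is therefore a subgradient of $h(x,\cdot)$, and so equals $\nabla_eh(x,e)$. A finite convex function with unique subgradients on an open set is continuously differentiable (Rockafellar 1970, Theorem 25.1 and Corollary 25.5.1). Hence $c\in C^1(O)$ and
$$\nabla c(e)=\nabla_eh(x,e)\quad\text{for every optimal }x.\tag{2}$$

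Let $B'\subset O$ be a compact neighborhood of $B$, and let $\|\cdot\|$ be the supremum norm on $X\times B'$. We claim that for each $\eta>0$ there is $\kappa>0$ such that
$$e\in B,\quad \|h_n-h\|\le\kappa\quad\Longrightarrow\quad|\widehat D_h-\nabla c(e)|\le\eta .$$
Otherwise there are sample averages $h^j$ with $\|h^j-h\|\to0$, points $e^j\in B$, minimizers $x^j$, and estimates $D^j$ with $|D^j-\nabla c(e^j)|>\eta$. Along a subsequence, $(x^j,e^j,D^j)\to(x,e,D)$. For $x'\in X$ and $e'\in B'$, pass to the limit in
$$f\cdot x^j+h^j(x^j,e^j)\le f\cdot x'+h^j(x',e^j),\qquad h^j(x^j,e')\ge h^j(x^j,e^j)+D^j\cdot(e'-e^j).$$
The first inequality makes $x$ optimal at $e$, and the second gives $D=\nabla_eh(x,e)$. By (2), $D=\nabla c(e)$, a contradiction.

The claim gives
$$\mathbb E\,|\widehat D_h-\nabla c(e)|\le\eta+2L\,\mathbb P(\|h_n-h\|>\kappa).$$
The probability tends to zero by the law of large numbers on a finite net, because $h_n$ and $h$ are $L$-Lipschitz. The right side depends neither on $e$ nor on the choices, and $\eta$ is arbitrary. □

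### 4.2 Convergence of the Algorithm

The second lemma is deterministic. It rests on the fact that, late in the run, $p$ can rise only near a critical point.

**Lemma 4.2.** *Let $p\in C^1(O)$, $0<\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$. Suppose that $z_t$ stays in a compact subset of $O$ and*
$$z_{t+1}=z_t-\varepsilon_t\big(\nabla p(z_t)+o(1)\big).$$
*Then $\sum_{t<T}\varepsilon_t|\nabla p(z_t)|^2=o\big(\sum_{t<T}\varepsilon_t\big)$. If the set of critical values of $p$ has empty interior, every limit point of $z_t$ is critical.*

*Proof.* The mean value theorem and uniform continuity of $\nabla p$ on compact sets give
$$p(z_t)-p(z_{t+1})=\varepsilon_t\big(|\nabla p(z_t)|^2+o(1)\big).\tag{3}$$
Since $p(z_t)$ is bounded, summing (3) proves the first assertion.

Suppose that a limit point $z$ has $a=|\nabla p(z)|>0$. Take a ball about $z$ in $O$, of radius $2\rho$, on which $a/2\le|\nabla p|\le2a$. For large $t$ with $z_t$ in this ball,
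$$p(z_t)-p(z_{t+1})\ \ge\ \frac{a^2}{5}\,\varepsilon_t\ \ge\ \frac a{15}\,|z_{t+1}-z_t| .$$
By the first inequality, every late visit to the ball ends. By the second, $p$ falls by at least $a\rho/15$ between a late time with $|z_t-z|\le\rho$ and the next exit. Hence
$$\liminf_t p(z_t)<p(z)\le\limsup_t p(z_t).$$

Choose a non-critical value $v$ strictly between the lower and upper limits. Then $p(z_t)<v\le p(z_{t+1})$ infinitely often. Along these times, (3) forces $\nabla p(z_t)\to0$ and $p(z_t)\to v$. By compactness $v$ is a critical value, a contradiction. □

**Theorem 1** *In the setting of Sections 2 and 3, with $X$ bounded, assume that:*

- *$\sum_t\varepsilon_t=\infty$ and $\sum_t\varepsilon_t^2<\infty$;*
- *$n_t\to\infty$, at any rate; and*
- *condition (D) holds and each $r_k$ is continuously differentiable.*

*Then the following hold a.s. on the event that the iterates stay in a compact subset of $O$.*

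*(a) We have $\sum_{t<T}\varepsilon_t|\nabla p(e^{(t)})|^2\big/\sum_{t<T}\varepsilon_t\to0$. In particular, some limit point lies in $\mathcal E^*$.*

*(b) If $p(\mathcal E^*)$ has empty interior, then $\operatorname{dist}(e^{(t)},\mathcal E^*)\to0$.*

*Proof.* By a countable exhaustion of $O$, it suffices to treat the event that the iterates stay in a fixed compact set $B$. Put $\Delta_t=\widehat D_p^{(t)}-\nabla p(e^{(t)})$ if $e^{(t)}\in B$, and $\Delta_t=0$ otherwise. Let $b_t$ be the conditional mean of $\Delta_t$ given the history before the $t$-th sample, and let $\delta_t=\Delta_t-b_t$.

The sample is fresh, so Lemma 4.1 gives $|b_t|\le\beta_{n_t}\to0$. Since $|\Delta_t|\le2L$, the martingale $\sum_{s<t}\varepsilon_s\delta_s$ is bounded in $L^2$ and converges a.s. Define
$$z_t=e^{(t)}-\sum_{s\ge t}\varepsilon_s\delta_s .$$
Then $z_t-e^{(t)}\to0$. On the event considered, for large $t$,
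$$z_{t+1}=z_t-\varepsilon_t\big(\nabla p(e^{(t)})+b_t\big)=z_t-\varepsilon_t\big(\nabla p(z_t)+o(1)\big).$$
Lemma 4.2 applies to a tail of $z_t$, and its conclusions pass to $e^{(t)}$. For the plus sign in (1), apply the same argument to $-p$ and $-\widehat D_p$. □

The condition in (b) is automatic when $\mathcal E^*$ is countable or the revenues are concave. It also holds when $K\le2$ and the revenues are $C^2$, and the experiments of WGS have two export interconnects. In that case $p$ is locally a difference of convex functions, and the critical values of such a function of at most two variables form a null set. This is a theorem of Landis; see Pavlica and Zajíček (2006) and Bourgain, Korobkov, and Kristensen (2013).

## 5 COUNTEREXAMPLES

Every example in this section satisfies the three conditions printed by WGS, with $O=\mathbb R^K$.

### 5.1 Boundedness and Continuity

Take $K=1$, zero costs, and $\varepsilon_t=1/(t+1)$. If $r(e)=e$, the iterates diverge and $\mathcal E^*$ is empty. Thus boundedness cannot be dropped.

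Mere differentiability of the revenue is also insufficient. Let $\psi$ be positive, bounded, and continuous away from $0$, with $\psi(2^{-t})=(t+1)2^{-t-1}$ for $t\ge0$. Let $\psi=1$ outside the intervals of radius $4^{-t-2}$ about the points $2^{-t}$. These intervals have density zero at $0$, so $r(e)=\int_0^e\psi$ has derivative $\psi>0$ everywhere. Then $e^{(t)}=2^{-t}$ is a bounded solution of (1), while $\mathcal E^*$ is empty.

### 5.2 A Closed Curve for the Profit

We now construct a profit function whose gradient flow crosses a segment, with a path of critical points leading back to the start. The method is to add faster and faster oscillations, in the manner of Nash (1954). A *loop* is a continuous map on $\mathbb R/\mathbb Z$, and $\iota_k$ is the $k$-th coordinate vector.

**Lemma 5.1.** *There are a trigonometric polynomial $\Phi$ on $\mathbb R^{16}$ and a constant $C_0$ with the following property. For any loops $\sigma^0$ in $\mathbb R^{16}$ and $a$ in $[-1,1]^{16}$, there is a loop $\sigma$ with $|\sigma-\sigma^0|\le C_0$ such that each $a(s)-\nabla\Phi(\sigma(s))$ is within $1/8$ of a vector $\lambda\iota_k$ with $|\lambda|\le2$.*

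*Proof.* Put $\eta=1/32$ and fix a finite $\eta$-net in the cube. Assign a point $y_\alpha\in\mathbb R^{16}$ to each net point $\alpha$. For each pair with $|\alpha-\alpha'|\le3\eta$ and each $j\in\{-1,0,1\}^{16}$, choose a polygonal path from $y_\alpha$ to $y_{\alpha'}+j$. The dimension exceeds two, so in general position these paths project to an embedded finite graph in $\mathbb R^{16}/\mathbb Z^{16}$.

Map this graph to the cube by sending $y_\alpha$ to $\alpha$ and each path along its segment $[\alpha,\alpha']$. By the Tietze and Weierstrass theorems, some $\mathbb Z^{16}$-periodic trigonometric polynomial map $\Psi:\mathbb R^{16}\to\mathbb R^{16}$ is within $\eta$ of this map on the graph.

Given $\sigma^0$ and $a$, divide the circle into intervals on which $a$ varies by at most $\eta$ and $\sigma^0$ by less than $1$. At each division point $s$, choose a net point $\alpha$ within $\eta$ of $a(s)$ and take $y_\alpha+\lfloor\sigma^0(s)\rfloor$. Join consecutive points by integer translates of the chosen paths. The resulting loop $\sigma^1$ is within a fixed distance of $\sigma^0$ and satisfies $|\Psi(\sigma^1)-a|\le3\eta$.

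For a positive integer $M$, put
$$\Phi(y)=\frac1{2\pi M}\sum_k\Psi_k(y)\sin(2\pi My_k).$$
Round closely spaced points of $\sigma^1$ to $M^{-1}\mathbb Z^{16}$, and join them by moving one coordinate at a time. This gives a loop $\sigma=\sigma^1+O(1/M)$ on which $M\sigma$ has at most one non-integer coordinate. The vector $a-\nabla\Phi(\sigma)$ is within $3\eta+O(1/M)$ of
$$\big(a_k(1-\cos2\pi M\sigma_k)\big)_{k\le16},$$
which has the required form. The implied constants depend only on $\Psi$, so one large $M$ works for all loops. □

**Lemma 5.2.** *Let $\gamma^0$ be a loop in $\mathbb R^{16}$, and let $F:(\mathbb R/\mathbb Z)\times\mathbb R^{16}\to\mathbb R^{16}$ be continuous. There are a finite sum $W(y)=\sum_j\rho_j(v_j\cdot y)$ with $\rho_j\in C^1(\mathbb R)$, and a loop $\gamma$ with $|\gamma-\gamma^0|\le1$, such that*
$$\nabla W(\gamma(s))=F(s,\gamma(s))\quad\text{for all }s.$$

*Proof.* Let $G$ be the normalized Sylvester–Hadamard matrix of order $16$. It is symmetric, has entries $\pm1/4$, and satisfies $G^2=I$. Starting from $W_0=0$, we construct functions $W_\ell$ and loops $\gamma^\ell$ whose residuals $R_\ell(s)=F(s,\gamma^\ell(s))-\nabla W_\ell(\gamma^\ell(s))$ satisfy
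$$|G^\ell R_\ell|_\infty\le\eta_\ell:=\eta_0(3/4)^\ell .$$
Choose $\eta_0>0$ so that this holds for $\ell=0$.

For the inductive step, apply Lemma 5.1 to $a=G^\ell R_\ell/\eta_\ell$ and $\sigma^0=NG^\ell\gamma^\ell$. Set
$$\gamma^{\ell+1}=\frac1N G^\ell\sigma,\qquad W_{\ell+1}(y)=W_\ell(y)+\frac{\eta_\ell}N\Phi(NG^\ell y).$$
Then $|\gamma^{\ell+1}-\gamma^\ell|\le C_0/N$. Uniformly in $s$ as $N\to\infty$,
$$G^{\ell+1}R_{\ell+1}=\eta_\ell\,G\big(a-\nabla\Phi(\sigma)\big)+o(1).$$
Every entry of the main term is at most $(2/4+1/8)\eta_\ell$ in absolute value. A large $N=N_\ell\ge1$ therefore completes the step and also ensures $C_0/N_\ell\le2^{-\ell-1}$.

The loops converge uniformly to a loop $\gamma$ within $1$ of $\gamma^0$. Write $\Phi$ as a finite sum of sinusoids $\phi_j(w_j\cdot y)$. Every increment of $W_\ell$ uses only the directions $w_j$ and $Gw_j$. In each direction, the terms $\eta_\ell\phi_j(N_\ell u)/N_\ell$ and their derivatives are uniformly summable. Thus $W_\ell$ converges in $C^1$ to a function of the required form, and the residual vanishes in the limit. □

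**Lemma 5.3.** *For some $K$ there is a function $p_0$ on $\mathbb R^K$, the sum of a separable $C^1$ function and a polynomial, such that:*

- *on the segment $\{\theta\iota_1:0<\theta<1\}$, the vector $-\nabla p_0$ is a positive multiple of $\iota_1$; and*
- *a continuous path of critical points leads from $\iota_1$ to $0$.*

*Proof.* Choose $\varphi\in C^1(\mathbb R)$ with $\varphi'<0$ on $(0,1)$ and $\varphi'=0$ elsewhere. Let $\gamma^0(s)=3\cos(2\pi s)\iota_1$. The set where $|\gamma^0|\le2$ consists of two closed arcs, about $s=1/4$ and $s=3/4$. Let $\chi$ be continuous, equal to $1$ on the first arc and $0$ on the second.

Apply Lemma 5.2 with $F(s,y)=-\chi(s)\varphi'(y_1)\iota_1$. The first coordinate of $\gamma$ satisfies $\gamma_1(0)\ge2$ and $\gamma_1(1/2)\le-2$, and $\varphi'(\gamma_1)=0$ off the two arcs. Hence
$$\nabla W(\gamma(s))=\begin{cases}-\varphi'(\gamma_1(s))\,\iota_1,&0\le s\le1/2,\\ 0,&1/2\le s\le1.\end{cases}$$

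Consider $V(\theta,\mu,y)=\varphi(\theta)+\mu^3(y_1-\theta)+W(y)$, whose gradient is
$$\big(\varphi'(\theta)-\mu^3,\ \ 3\mu^2(y_1-\theta),\ \ \mu^3\iota_1+\nabla W(y)\big).$$
At $(\theta,0,\gamma(0))$ this equals $(\varphi'(\theta),0,0)$. It vanishes along the following path from $(1,0,\gamma(0))$ to $(0,0,\gamma(0))$.

1. With $\mu=0$ and $y=\gamma(0)$, move $\theta$ from $1$ to $\gamma_1(0)$.
2. For $0\le s\le1/2$, take $y=\gamma(s)$, $\theta=\gamma_1(s)$ and $\mu=\varphi'(\theta)^{1/3}$.
3. With $\mu=0$ and $y=\gamma(1/2)$, move $\theta$ from $\gamma_1(1/2)$ to $0$.
4. With $\theta=\mu=0$, follow $y=\gamma(s)$ for $1/2\le s\le1$.

To make the non-polynomial terms separable, introduce variables $u_j,\lambda_j$ and put
$$p_0=\varphi(\theta)+\mu^3(y_1-\theta)+\sum_j\big[\rho_j(u_j)+\lambda_j(v_j\cdot y-u_j)\big].$$
Lift the segment and the path by $u_j=v_j\cdot y$ and $\lambda_j=\rho_j'(u_j)$. On the lift, the partial derivatives in the new variables vanish and the others agree with those of $V$. The new variables are constant along the segment. Finally, translate the start of the segment to the origin. □

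### 5.3 Failure of Convergence

It remains to realize $p_0$ as a profit and to make the algorithm follow the closed curve.

**Theorem 2** *For either sign in (1), there are an instance of Section 2 with $r_k$ and $h$ continuously differentiable, step sizes $\varepsilon_t=1/(t+\tau)$, sample sizes $n_t\to\infty$, and a time-dependent rule for choosing among optimal dual vectors, with the following property. With probability at least $1/2$, the iterates started at $0$ are bounded and do not converge to $\mathcal E^*$.*

*Proof.* We treat the minus sign; for the plus sign, realize $-p_0$ instead. Let $B=[-R,R]^K$, where the closed curve of Lemma 5.3 lies in $[-R+2,R-2]^K$.

*The instance.* Write $p_0$ as a separable function minus a polynomial $P$. Powers of linear forms span the polynomials, so $P$ is a finite sum of univariate polynomials of $a\cdot e$, with $|a|=1$. To each summand add a large multiple of $|e|^2$, expanded in an orthonormal basis containing $a$. This gives
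$$P(e)+\Lambda|e|^2=\sum_i\psi_i(a_i\cdot e),$$
with $|a_i|=1$ and $\psi_i''>0$ on the interval $a_i\cdot B$.

Let $m_i$ be the integral of $\psi_i''$ over that interval, and let $\xi_i$ have density $\psi_i''/m_i$ there. By Taylor's formula, $\psi_i(s)-m_i\mathbb E(s-\xi_i)_+$ is affine on the interval. Hence
$$c_0(e)=\sum_im_i\,\mathbb E(a_i\cdot e-\xi_i)_+$$
differs from $P$ on $B$ by a separable quadratic. We can therefore choose $C^1$ revenues with $\sum_kr_k(e_k)-c_0(e)=p_0(e)$ on $B$.

Take $f=0$, $X=[0,2R+1]^K$, and $\zeta_k$ uniform on $[R,R+1]$, with all the random variables independent. For a constant $C>0$ chosen below, let
$$H(x,e,\omega)=\sum_im_i(a_i\cdot e-\xi_i)_++C\sum_k|e_k+\zeta_k-x_k| .$$

This has the form (INNER-II). It is a positive combination of terms
$$(\ell-\xi)_+=\min\{s:\ s\ge0,\ s\ge\ell-w,\ w\le\xi\},$$
with $\ell$ linear in $(x,e)$. The equality constraint, with $d_\omega=0$, copies $e$ into the recourse variables. A variable needing no upper bound is written as a difference of two nonpositive variables.

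The function $h$ is $C^1$ because the random variables have densities. On $B$, the minimum over $x$ of the expectation of the second sum is constant. Thus $\nabla p=\nabla p_0$ in the interior of $B$.

*The freedom in the duals.* For $e\in B$ and odd $n$, the SAA solution $x_k$ is $e_k$ plus the sample median of $\zeta_k$. In the $k$-th absolute-value term, the subgradients of the non-median scenarios cancel. The median scenario may contribute any number in $[-C,C]$. So, in the interior of $B$, (1) becomes
$$e^{(t+1)}=e^{(t)}+\varepsilon_t\big(-\nabla p_0(e^{(t)})+\delta_t+u_t\big),\tag{4}$$
where we may choose any $u_t$ with $|u_t|_\infty\le C/n_t$.

Here $\delta_t$ is the centered sample average of $\sum_im_ia_i\mathbf 1\{a_i\cdot e^{(t)}>\xi_i\}$. Wherever the iterates go, it is a martingale difference with entries bounded by $m=\sum_im_i$. Put
$$\bar\delta_t=\frac1{t+\tau-1}\sum_{s<t}\delta_s,\qquad \kappa_t=(t+\tau-1)^{-1/4}.$$
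The Azuma–Hoeffding inequality gives
$$\mathbb P(|\bar\delta_t|_\infty>\kappa_t)\le2K\exp\big(-\sqrt{t+\tau-1}\,/\,(2m^2)\big).$$
Fix $\tau\ge2$, depending only on $K$ and $m$, so that these bounds sum to at most $1/2$.

*A reference path.* Define $Z(s)$, $s\ge0$, by successive laps from $0$. In lap $i$, cross the segment with velocity $-\nabla p_0+\iota_1/i$. Return at speed $1/i$ along a polygon inscribed in the critical path, fine enough that $|\nabla p_0|\le1/i$ on it. The lap durations are finite and bounded away from zero, and $|Z'+\nabla p_0(Z)|\le2/i$ in lap $i$, except at the corners.

The path $Z$ is Lipschitz, so $z_t=Z(\sum_{s<t}\varepsilon_s)$ satisfies
$$z_{t+1}=z_t+\varepsilon_t\big(-\nabla p_0(z_t)+w_t\big),\qquad w_t\to0.\tag{5}$$
It has the non-critical limit point $\iota_1/2$.

*Following the path.* Define
$$v_t(e)=\nabla p_0(e)-\nabla p_0(z_t)+w_t-(e-z_t),\qquad \alpha_t=\max_{|e-z_t|_\infty\le\kappa_t}|v_t(e)|_\infty .$$
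Since $\alpha_t\to0$, we can choose $C>\max_t\alpha_t$ and odd $n_t\to\infty$ with $n_t\alpha_t\le C$. Take $u_t=v_t(e^{(t)})$ whenever $|e^{(t)}-z_t|_\infty\le\kappa_t$, and use any fixed rule otherwise. In the first case, (4) and (5) give
$$e^{(t+1)}-z_{t+1}=(1-\varepsilon_t)(e^{(t)}-z_t)+\varepsilon_t\delta_t .$$

The sequence $\bar\delta_t$ obeys the same recursion and also starts at $0$. With probability at least $1/2$, we have $|\bar\delta_t|_\infty\le\kappa_t$ for all $t$. On that event, induction gives $e^{(t)}-z_t=\bar\delta_t\to0$. The iterates are then bounded and accumulate at $\iota_1/2$, which lies outside the closed set $\mathcal E^*$. □

Theorem 2 uses the general matrix formulation, revenues that are only required to be $C^1$, and specially chosen sample sizes and duals. It does not decide whether the condition on critical values can be removed for the particular network, or the geometric sample sizes, that WGS implement.

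## REFERENCES

Andrieu, C., É. Moulines, and P. Priouret. 2005. "Stability of Stochastic Approximation under Verifiable Conditions". *SIAM Journal on Control and Optimization* 44 (1): 283–312.

Benaïm, M. 1999. "Dynamics of Stochastic Approximation Algorithms". In *Séminaire de Probabilités XXXIII*, Volume 1709 of *Lecture Notes in Mathematics*, 1–68. Springer.

Bianchi, P., and R. Ríos-Zertuche. 2021. "A Closed-Measure Approach to Stochastic Approximation". arXiv:2112.05482.

Bolte, J., E. Pauwels, and R. Ríos-Zertuche. 2020. "Long Term Dynamics of the Subgradient Method for Lipschitz Path Differentiable Functions". arXiv:2006.00098.

Bourgain, J., M. V. Korobkov, and J. Kristensen. 2013. "On the Morse–Sard Property and Level Sets of Sobolev and BV Functions". *Revista Matemática Iberoamericana* 29 (1): 1–23.

Hurley, M. 1995. "Chain Recurrence, Semiflows, and Gradients". *Journal of Dynamics and Differential Equations* 7:437–456.

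Kushner, H. J., and D. S. Clark. 1978. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

Nash, J. 1954. "$C^1$ Isometric Imbeddings". *Annals of Mathematics* 60:383–396.

Nurminskii, E. A. 1972. "Convergence Conditions for Nonlinear Programming Algorithms". *Cybernetics* 8:959–962.

Pavlica, D., and L. Zajíček. 2006. "Morse–Sard Theorem for D.C. Functions and Mappings on $\mathbb R^2$". *Indiana University Mathematics Journal* 55:1195–1207.

Ríos-Zertuche, R. 2020. "Examples of Pathological Dynamics of the Subgradient Method for Lipschitz Path-Differentiable Functions". arXiv:2007.11699.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Whitney, H. 1935. "A Function Not Constant on a Connected Set of Critical Points". *Duke Mathematical Journal* 1:514–517.

Wollega, E. D., S. Ghosh, and M. S. Squillante. 2016. "Bi-Level Stochastic Approximation for Joint Optimization of Hydroelectric Dispatch and Spot-Market Operations". In *Proceedings of the 2016 Winter Simulation Conference*. IEEE.
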